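# The Price of Label Aggregation under Arbitrary Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

In extreme classification from aggregated labels, the learner sees the labels of each group of at most $g$ samples, but not which sample carries which label. Existing guarantees require noise smaller than the separation $\delta$ between label embeddings, random groups, or a label matrix of full rank. We remove all three requirements. Samples are drawn independently from arbitrary label-dependent distributions on the unit ball, and the label counts of the groups are arbitrary. We give an algorithm that imputes nearly unbiased sample labels whenever no two labels occur in almost the same groups, a condition that is necessary. For fixed parameters and accuracy, it runs in nearly linear time. It recovers the embeddings at the supervised rate up to a factor $g^{O(1/\delta^2)}$, whatever the dimension and the number of labels. We also prove that a factor $g^{\Omega(1/\delta^2)}$ is unavoidable.

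## 1 Introduction

Extreme multi-label classification (XMC) predicts labels from a very large vocabulary. Training labels are often attached to a group of samples, such as a page or a brand, while predictions are needed for single samples. Shen, Yu, Sanghavi and Dhillon [SYSD20] formulated this problem. They proposed to impute sample labels from the group labels and then call an ordinary XMC solver.

Their analysis rests on two parameters: the separation $\delta$ between label embeddings, and the overlap $q$ between the sets of groups in which two labels occur. The resulting bound is informative only if every noise vector is shorter than $\delta(1-q)/2$, and it does not improve with more data. Methods for learning from label proportions tolerate more noise, but they need random groups or a group-by-label matrix of full column rank. A learner seldom controls the grouping, and the rank condition fails easily. For example, it fails whenever each group takes one label from each of several disjoint categories.

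We ask whether separation and overlap alone suffice to learn from aggregated labels, and at what cost. We answer both questions for independent noise of arbitrary shape and size. With $n$ samples, $l$ labels and groups of size at most $g$, our contributions are:

- We give an algorithm that imputes nearly unbiased labels for any $\delta>0$ and $q<1$ (**Section 4**). The label matrix may be singular, and no label set has to occur twice. The imputed labels support risk minimization over any hypothesis class, as well as any statistical query learner.
- We determine the price of aggregation up to a constant in the exponent (**Section 5**). With sample labels, the mean squared error of the embeddings is at most $l/n$. With aggregated labels, constant overlap and large $g$, the worst-case optimal error is $g^{\Theta(1/\delta^2)}\,l/n$.
- We show that the price drops to a fixed polynomial when the embeddings within each group are robustly linearly independent, and to $g^{O(1/\gamma)}$ for data with a linear margin $\gamma$ (**Section 6**).

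## 2 Related Work

**Learning from aggregated labels.** Quadrianto et al. [QSCL09] recover class means by inverting the matrix of label proportions. Zhang, Wang and Scott [ZWS22] obtain consistent multiclass learning by a reduction to label noise. Both need full rank. When the grouping is independent of the labeled sample, unbiased risk estimates are available [BCD+23]. Chen et al. [CGKK26] show that groups of size $g$ then cost a factor $g$ in sample size. They also show that learning can be impossible if the candidate correspondences depend on the whole sample. Our setting lies between these cases: the grouping may depend arbitrarily on the labels, but not on the noise. Ma et al. [MWZ+26] use higher factorial moments of predicted label counts as a training objective.

**Unordered observations.** The closest precursor of our method is Lamy's work on auctions with anonymous bidders [Lam12]. From repeated unordered observations of a fixed set of independent variables, he identifies their distributions through the roots of a polynomial. Power sums also appear in shuffled regression [TPC+20]. We need three further things: to work with one observation of each label set, to attach the recovered distributions to labels, and to keep the cost polynomial in $g$. Our lower bound uses the orthogonal expansion of a permutation mixture, as in Han and Niles-Weed [HN24].

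**Others.** Vandermeulen and Scott [VS19] use the linear independence of tensor powers to identify mixtures from several draws of one component. We prove a quantitative statement of this kind, with a power that does not depend on the number of components. We also use random Fourier features [RR07] and tensor decomposition by whitening [AGH+14]. Obtaining a noisy label from a conditionally independent view goes back to co-training [BM98].

## 3 Problem Setup and Preliminaries

**Formulation.** The $n$ samples are partitioned into nonempty groups $\mathcal N_1,\dots,\mathcal N_m$ of size at most $g$, where $g\ge2$. As in the embedding analysis of [SYSD20], sample $i$ has one hidden label $y_i\in[l]$, where $l\ge 2$. The groups and labels are fixed arbitrarily.

The features $x_i\sim P_{y_i}$ are independent, and $P_1,\dots,P_l$ are unknown distributions on the unit ball of $\mathbb R^d$. We write $\mathbb E_k$ for expectation under $P_k$. The embedding of label $k$ is $e_k=\mathbb E_k x$.

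The learner sees the features, the groups and the counts
$$Y_{jk}=|\{i\in\mathcal N_j:y_i=k\}|.$$
This is the list-merge aggregation used in the experiments of [SYSD20]. If no label repeats within a group, $Y$ is their binary group-label matrix. Let $\mathcal L_j$ be the set of labels in group $j$, and $\mathcal M_k$ the set of groups containing label $k$. Put $n_k=\sum_jY_{jk}$. We assume only that $n_k\ge1$, so a long tail of rare labels is allowed.

**Why group averages fail.** Take four labels and groups with label sets $\{1,2\},\{3,4\},\{1,3\},\{2,4\}$. Let the features be $\pm1$, with distinct means in $(-1,1)$. Add a small $t$ to $e_1,e_4$ and subtract it from $e_2,e_3$. The average distribution of every group is unchanged. A method based on these averages therefore fails at every sample size.

The two samples of a group are independent, however. Their sum estimates $e_1+e_2$ and their product estimates $e_1e_2$, which determines $\{e_1,e_2\}$. Intersecting this set with $\{e_1,e_3\}$ gives $e_1$. Our algorithm turns this observation into a general method.

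Throughout, $C,c>0$ are absolute constants whose values may change, and $\mathbf 1_k\in\mathbb R^l$ is the indicator vector of label $k$.

## 4 Algorithms

The algorithm follows one principle:

> *The label of a sample is whatever remains of the group's labels once the other samples are accounted for.*

A label estimated from the other samples is independent of the sample's own noise. To form such an estimate, we first learn which distributions make up each group.

**Power sums.** Fix a complex-valued feature $\phi$ with $|\phi|\le1$, and define
$$p_t(j)=\sum_kY_{jk}(\mathbb E_k\phi)^t .$$
Each vector $p_t\in\mathbb C^m$ lies in the column space of $Y$, whose dimension is at most $l$. An unbiased estimate of $p_t$ can therefore be denoised by projection, even when $Y$ is singular. For speed, we use the approximate projection
$$\Pi=I-(I-G)^{\lceil1/\varepsilon\rceil},\qquad G=\tfrac1g\,Y\operatorname{diag}(n_k)^{-1}Y^\top,$$
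where $\varepsilon\in[l/n,1]$ is an accuracy parameter.

Let $S_s(j)$ be the elementary symmetric polynomial of degree $s$ in $(\phi(x_i))_{i\in\mathcal N_j}$. Newton's identities suggest the following recursion.

> **Algorithm 1: PowerSums**
>
> For $t=1,2,\dots$, set $\hat p_t=\Pi\,Z_t(\hat p)$, where
> $$Z_t(\hat p)(j)=(-1)^{t-1}t\,S_t(j)+\sum_{s=1}^{t-1}(-1)^{s-1}S_s(j)\,\hat p_{t-s}(j).$$

**Signatures.** A *dictionary* consists of features $\phi_1,\dots,\phi_D$ with $|\phi_b|\le 1$, and an integer $r\ge1$. It gives label $k$ the *signature*
$$a_k=D^{-1/2}\big((\mathbb E_k\phi_b)^r\big)_{b\le D}\in\mathbb C^D\cong\mathbb R^{2D}.$$
Let $A_j$ be the real matrix with columns $a_k$, $k\in\mathcal L_j$. The dictionary is *$\kappa$-resolving* if $\sigma_{\min}(A_j)\ge\kappa$ for all $j$ and $\|a_k-a_{k'}\|\ge\kappa$ for all $k\ne k'$. Our default dictionary consists of random Fourier features at several scales, specified in Lemma 12.

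**Leaving one sample out.** For a feature $\phi$ and a sample $i\in\mathcal N_j$, let $S_s^{-i}$ be the elementary symmetric polynomial of the other samples in the group. Define
$$h_0=1,\qquad h_t=\frac1t\sum_{s=1}^tp_s(j)\,h_{t-s},\qquad U_i(\phi)=\sum_{s=0}^r(-1)^sS_s^{-i}\,h_{r-s}. \tag{1}$$
The vector $U_i=D^{-1/2}(U_i(\phi_b))_{b\le D}$ does not involve $x_i$, and we will show that its mean is $a_{y_i}$. Let $\hat U_i$ be the same expression with each $p_s(j)$ replaced by the projection of $\hat p_s(j)$ onto the disc of radius $g$.

> **Algorithm 2: Impute**
>
> **Inputs:** the data, a dictionary, $\kappa$, $\varepsilon$.
>
> 1. *Moments.* Use Algorithm 1 to estimate $M_j=\sum_kY_{jk}a_k^{\otimes2}$ and $T_j=\sum_kY_{jk}a_k^{\otimes3}$ for every $j$ (Lemma 8).
> 2. *Decomposition.* From these, recover $|\mathcal L_j|$ points with integer weights in each group (Lemma 9).
> 3. *Witnesses.* For each $j$ and each pair $k\neq k'$ in $\mathcal L_j$, draw a group $j'$ with probability $(Y_{j'k}+Y_{j'k'})/(n_k+n_{k'})$. Repeat until $Y_{j'k}\ne Y_{j'k'}$, and call $j'$ a witness of $j$.
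> 4. *Matching.* The profile of a point of group $j$ records, for each witness $j'$, the total weight of the points of $j'$ within distance $\kappa/2$ of it. Give label $k$ the point whose profile is $(Y_{j'k})_{j'}$. Let $\hat A_j$ have these points as columns.
> 5. *Imputation.* For $i\in\mathcal N_j$, return $\hat y_i=\hat A_j^{+}\hat U_i$, viewed as a vector in $\mathbb R^l$ supported on $\mathcal L_j$.
>
> If step 2 or 4 fails for group $j$, or if $\sigma_{\min}(\hat A_j)<\kappa/2$, return $\hat y_i=0$ on that group.

**Complexity.** One multiplication by $G$ costs $O(n)$. Algorithm 1 is run on $O(D^3r^2)$ features, up to order $3r$. Each witness takes at most $1/\beta$ draws on average, with $\beta$ defined below. The remaining work is local to a group and its witnesses. Counting arithmetic operations, and treating eigendecomposition as exact, the expected time is
$$n\,(d+1/\varepsilon+1/\beta)\,\mathrm{poly}(D,g,r,\log n). \tag{2}$$

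## 5 Analysis

We first state the guarantee for imputation, then its consequences for learning, and finally the lower bound. The proofs are in the Appendix.

**Definition 1.** Let $\delta>0$ be a lower bound on $\min_{k\ne k'}\|e_k-e_{k'}\|$. Let $\sigma^2\le 1$ be an upper bound on $\max_k\mathbb E_k\|x-e_k\|^2$. Define
$$\beta=\min_{k\ne k'}\ \frac{1}{n_k+n_{k'}}\sum_{j:\,Y_{jk}\ne Y_{jk'}}(Y_{jk}+Y_{jk'}).$$

The choice $\sigma=1$ is always valid. We have $\beta>0$ exactly when the columns of $Y$ are distinct. For binary $Y$, the overlap of [SYSD20] is $q=\max_{k\ne k'}|\mathcal M_k\cap\mathcal M_{k'}|/\min(n_k,n_{k'})$, and $\beta\ge1-q$. Nested labels have $q=1$ but can still have large $\beta$.

**Definition 2.** Vectors $\hat y_i$, each supported on the labels of its group, form a *$(K,\eta)$-imputation* if there are vectors $y_i^\circ$, supported in the same way, such that:

1. Given the dictionary, $y_i^\circ$ is a function of the *other* samples in the group of $i$, with $\mathbb E\,y_i^\circ=\mathbf 1_{y_i}$ and $\|y_i^\circ\|_1\le K$.
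2. $\frac1n\sum_i\mathbb E\|\hat y_i-y_i^\circ\|_1^2\le\eta$.

Thus $y_i^\circ$ is an exactly unbiased label that is independent of $x_i$. Its entries may be negative.

**Theorem 3.** *Suppose $\beta>0$, and let*
$$K=(2g)^{C(1+\sigma^2/\delta^2)}.$$
*Given $\sigma$, $\delta$ and $\varepsilon\in[l/n,1]$, Algorithm 2 with the default dictionary returns a $(K,K\varepsilon/\beta)$-imputation. Its expected running time is $n(d+1/\varepsilon+1/\beta)\,\mathrm{poly}(g,\sigma/\delta,\log n)$.*

The factor $K$ does not depend on $l$, on $d$ or on the singular values of $Y$. For a fixed ratio $\sigma/\delta$, however large, it is polynomial in $g$. The exponent has a simple source. About $\sigma^2/\delta^2$ independent draws identify a label with constant probability, and simulating each draw costs a factor $\mathrm{poly}(g)$.

The imputed labels can replace the true ones. For $f:\mathbb R^d\times[l]\to[0,1]$, define
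$$\mathcal R(f)=\sum_k\frac{n_k}{n}\,\mathbb E_kf(x,k),\qquad \hat{\mathcal R}(f)=\frac1n\sum_{i,k}\hat y_{ik}f(x_i,k).$$

**Corollary 4.** *After enlarging the constant in $K$, the following hold.*

*(a) The estimates $\hat e_k=n_k^{-1}\sum_i\hat y_{ik}x_i$ satisfy*
$$\sum_k\frac{n_k}n\,\mathbb E\|\hat e_k-e_k\|^2\le\frac{K\varepsilon}{\beta}.$$

*(b) If a class $\mathcal F$ produces at most $\Gamma$ distinct arrays $(f(x_i,k))_{i,k}$ on any $n$ points, then*
$$\mathbb E\sup_{f\in\mathcal F}|\hat{\mathcal R}(f)-\mathcal R(f)|\le K\left(\sqrt{\frac{\ln(2\Gamma)}n}+\sqrt{\frac\varepsilon\beta}\right).$$

With $\varepsilon=l/n$, part (a) is the supervised rate multiplied by $K/\beta$. Part (b) gives agnostic learning for any bounded loss.

Part (b) also preserves computational efficiency for statistical query learners [Kea98]. Suppose a learner makes $Q$ queries of tolerance $\tau\le 1$. Answer each with $\hat{\mathcal R}$, clipped to $[0,1]$ and rounded to a multiple of $\tau$. Given the learner's coins, at most $Q(2+1/\tau)^Q$ different queries can arise. By Markov's inequality, all answers are valid with probability $0.9$ once $n\ge CK^2\big(l/\beta+Q\ln(3/\tau)\big)/\tau^2$.

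The next result shows that the exponent in $K$ is optimal, even with unlimited computation.

**Theorem 5.** *Let $\delta\le c$ and $g\ge\delta^{-C/\delta^2}$. There is a binary matrix $Y$ with groups of size at most $g$, overlap $q\le2/3$, and $n_k\ge g^{c/\delta^2}$ for all $k$, with the following property. For every estimator, there is an instance with this $Y$, unit-norm features and separation at least $\delta$ on which*
$$\sum_k\frac{n_k}n\,\mathbb E\|\hat e_k-e_k\|^2\ge\frac1{10}.$$
*Moreover, the labels split into known blocks such that every learner has excess error at least $1/4$, on some such instance, in predicting the block of a new sample.*

To combine the bounds, let $\Lambda(g,\delta)$ be the minimax value of $l^{-1}\sum_kn_k\mathbb E\|\hat e_k-e_k\|^2$, maximized over dimensions and over matrices $Y$ with $\beta\ge1/3$ and groups of size at most $g$. With sample labels this quantity would be at most $1$. In the range of Theorem 5,
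$$\boxed{\Lambda(g,\delta)=g^{\Theta(1/\delta^2)}.}$$

The role of $\beta$ is also unavoidable. If two columns of $Y$ are equal, swapping the two distributions does not change the law of the unordered groups. So distinct embeddings are identifiable if and only if the columns of $Y$ are distinct.

For the factor $1/\beta$, take $\delta\le1/2$ and two labels with features $\pm1$ and means $\pm\delta/2$ in unknown order. Let $u=\lfloor1/(2\delta^2)\rfloor$ groups be singletons, and let the others contain one sample of each label, so that $\beta=u/n$. The two orders have Kullback–Leibler divergence at most $u\delta^2\le1/2$. Le Cam's method gives squared error at least $c\delta^2\ge c/(4\beta n)$.

## 6 Extensions

Algorithm 2 accepts any resolving dictionary. When the data have more structure, a dictionary with $r=1$ suffices and the price falls.

**Theorem 6.** *Theorem 3 and Corollary 4 hold with the following values of $K$, and with expected time $n(d+1/\varepsilon+1/\beta)K\,\mathrm{polylog}(n)$. The algorithm is given $\lambda$ or $\gamma$, respectively.*

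*(a) Suppose $\delta\ge\lambda$ and $\sigma_{\min}([e_k]_{k\in\mathcal L_j})\ge\lambda$ for every group $j$. Then $K=(2gd/\lambda)^C$.*

*(b) Suppose $\gamma\in(0,1]$ and there are $w_1,\dots,w_l$ in the unit ball with $\langle w_k-w_{k'},x\rangle\ge\gamma$ for all $k\ne k'$ and $P_k$-almost every $x$. Then $K=(2g)^{C/\gamma}$.*

Part (a) replaces the rank condition on the grouping by a condition on at most $g$ embeddings at a time. It allows $l\gg d$ and any noise on the unit ball. Part (b) covers linear classifiers, which many XMC solvers use, with no distributional assumption beyond the margin.

## 7 Conclusions & Discussion

Separation and limited overlap suffice to learn from aggregated labels under arbitrary grouping, and the worst-case price is $g^{\Theta(1/\delta^2)}$. The results are theoretical, and the constant in the exponent of the upper bound is large.

The model assumes one label per sample, known counts, and noise that is independent given the labels. In particular, it does not include the small adversarial noise allowed in [SYSD20]. Three questions remain open: samples with several labels, noise shared within a group, and the exact price when $g$ is below the range of Theorem 5.

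## Appendix: Proofs

### A.1 Imputation with a resolving dictionary

Fix a $\kappa$-resolving dictionary. Since $\|a_k\|\le1$, we have $\kappa\le1$. In this subsection, $u\lesssim v$ means $u\le(2g)^{Cr}\kappa^{-C}v$.

**Lemma 7.** *For every feature with $|\phi|\le1$, Algorithm 1 satisfies*
$$\big(\mathbb E\|\hat p_t-p_t\|^2\big)^{1/2}\le2(2g)^t\sqrt{n\varepsilon}.$$

*Proof.* Write $G=BB^\top$ with $B=g^{-1/2}Y\operatorname{diag}(n_k)^{-1/2}$. The matrix $G$ is positive semidefinite, has nonnegative entries and has row sums at most $1$. Its eigenvalues therefore lie in $[0,1]$. It has rank at most $l$, so $\|\Pi\|\le1$ and $\operatorname{tr}\Pi^2\le l\le n\varepsilon$.

Let $Z_t(p)$ be the expression in Algorithm 1 evaluated at the true power sums. Then
$$\hat p_t-p_t=\Pi\big(Z_t(p)-p_t\big)-(I-\Pi)p_t+\Pi\big(Z_t(\hat p)-Z_t(p)\big).$$
We bound the three terms in turn.

By independence, $\mathbb ES_s(j)$ is the elementary symmetric polynomial of the numbers $(\mathbb E_{y_i}\phi)_{i\in\mathcal N_j}$. Newton's identities thus give $\mathbb EZ_t(p)=p_t$. The coordinates of $Z_t(p)$ are independent. Since $|S_s(j)|\le g^s/s!$ and $|p_s(j)|\le g$, each has modulus at most $3g^t$. Hence
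$$\mathbb E\|\Pi(Z_t(p)-p_t)\|^2\le9g^{2t}\operatorname{tr}\Pi^2\le9g^{2t}n\varepsilon.$$

Next, $p_t=\sqrt g\,Bw$ with $w_k=\sqrt{n_k}\,(\mathbb E_k\phi)^t$ and $\|w\|^2\le n$. Therefore
$$\|(I-\Pi)p_t\|^2\le gn\max_{0\le z\le1}z(1-z)^{2\lceil1/\varepsilon\rceil}\le gn\varepsilon .$$

The third term has norm at most $\sum_{s=1}^{t-1}g^s\|\hat p_{t-s}-p_{t-s}\|$ for every outcome, so no sample splitting is needed.

Let $u_t=g^{-t}\big(\mathbb E\|\hat p_t-p_t\|^2/(n\varepsilon)\big)^{1/2}$. The three bounds give $u_t\le4+\sum_{s<t}u_s$, and so $u_t\le2^{t+1}$. ∎

**Lemma 8.** *Using $O(D^3r^2)$ runs of Algorithm 1, one obtains symmetric estimates $\hat M_j,\hat T_j$ whose errors $\eta_j^2=\|\hat M_j-M_j\|_F^2+\|\hat T_j-T_j\|_F^2$ satisfy $\mathbb E\sum_j\eta_j^2\lesssim n\varepsilon$.*

*Proof.* Express real and imaginary parts through complex conjugates. Each entry of $D^{3/2}T_j$ or $DM_j$ is then a linear combination, with coefficients of total modulus at most $1$, of sums
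$$\sum_kY_{jk}\,(\mathbb E_k\psi_1\cdot\mathbb E_k\psi_2\cdot\mathbb E_k\psi_3)^r .$$
Here each $\psi$ is a dictionary feature, its conjugate, or the constant $1$.

Averaging over all pairs $\zeta,\zeta'$ of $(3r+1)$-th roots of unity extracts one monomial:
$$(uvw)^r=\frac{3^{3r}}{\binom{3r}{r,r,r}}\ \operatorname*{avg}_{\zeta,\zeta'}\ (\zeta\zeta')^{-r}\Big(\frac{u+\zeta v+\zeta'w}3\Big)^{3r}.$$
The prefactor is at most $(3r+1)^2$, because the central multinomial coefficient is the largest. Each sum above is therefore a combination, with coefficients of total modulus at most $(3r+1)^2$, of the power sums $p_{3r}(j)$ of the features $(\psi_1+\zeta\psi_2+\zeta'\psi_3)/3$.

Substitute the estimates $\hat p_{3r}(j)$, take real parts and symmetrize. The last two operations do not increase the error. Summing Lemma 7 over the $(2D)^2+(2D)^3$ entries gives
$$\mathbb E\sum_j\eta_j^2\le48(3r+1)^4(2g)^{6r}n\varepsilon. \qquad ∎$$

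The next lemma is a standard stability statement for tensor decomposition. We prove it in the form we need.

**Lemma 9.** *There are a threshold $\eta_0$ with $1/\eta_0\lesssim1$ and a procedure running in time $\mathrm{poly}(D,g)\log n$ with the following property. If $\eta_j\le\eta_0$, then with probability at least $1-1/n$ it returns, in some order, pairs $(\hat a_k,Y_{jk})$ for $k\in\mathcal L_j$ with $\|\hat a_k-a_k\|\lesssim\eta_j$.*

*Proof.* Drop the index $j$, and write $c_k=Y_{jk}$ and $\nu=|\mathcal L_j|$. The matrix $M$ has rank $\nu$, and its nonzero eigenvalues are at least $\kappa^2$. Let $E$ hold the top $\nu$ eigenvectors of $\hat M$, and let $\Sigma$ be the diagonal matrix of their eigenvalues. By Weyl's inequality, $\Sigma\succeq(\kappa^2/2)I$ when $\eta_0\le\kappa^2/2$.

Put $W=\Sigma^{-1/2}E^\top$, so that $W\hat MW^\top=I$ and $\|W\|^2\le2/\kappa^2$. The square matrix $V$ with columns $\sqrt{c_k}\,Wa_k$ satisfies
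$$\|VV^\top-I\|=\|W(M-\hat M)W^\top\|\lesssim\eta .$$
Its polar factor has orthonormal columns $v_k$ with $\|v_k-\sqrt{c_k}\,Wa_k\|\lesssim\eta$. Hence the tensor $\Theta=(W\otimes W\otimes I)\hat T$ satisfies
$$\Big\|\Theta-\sum_kv_k\otimes v_k\otimes a_k\Big\|_F\lesssim\eta. \tag{3}$$

For every unit vector $u\in\mathbb R^\nu$, the symmetric matrix $\Theta(\cdot,\cdot,W^\top u)$ is then at distance $\lesssim\eta$ from
$$\sum_kc_k^{-1/2}\langle v_k,u\rangle\,v_kv_k^\top. \tag{4}$$
The vectors $c_k^{-1/2}v_k$ are at least $g^{-1/2}$ apart. For uniformly random $u$ and any unit $w$, we have $\Pr(|\langle w,u\rangle|\le t)\le t\sqrt\nu$. A union bound with $t=\nu^{-5/2}$ shows that all eigenvalue gaps of (4) are at least $g^{-3}$ with probability at least $1/2$.

Try $\lceil\log_2n\rceil$ independent vectors $u$, and keep the one for which $\Theta(\cdot,\cdot,W^\top u)$ has the largest minimum gap. For small enough $\eta_0$, with probability at least $1-1/n$, the corresponding gaps of (4) are at least $g^{-3}/2$. By the Davis–Kahan theorem, the computed unit eigenvectors $\hat v_k$ are at distance $\lesssim\eta$ from $\pm v_k$. For $\nu=1$ this is immediate.

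Set $\hat a_k=\Theta(\hat v_k,\hat v_k,\cdot)$. By (3), $\|\hat a_k-a_k\|\lesssim\eta$. Finally, $\big|\|W\hat a_k\|^2-1/c_k\big|\lesssim\eta$. The numbers $1,1/2,\dots,1/g$ are at least $g^{-2}$ apart, so rounding recovers $c_k$ for small enough $\eta_0$. ∎

**Proposition 10.** *With a $\kappa$-resolving dictionary, Algorithm 2 returns a $(K,K\varepsilon/\beta)$-imputation for $K=(2g)^{Cr}\kappa^{-C}$. With any dictionary, $\|\hat y_i\|_1\le K$.*

*Proof.* **The ideal labels.** Fix a feature $\phi$ and a group $j$, and let $\mu_i=\mathbb E_{y_i}\phi$. The recursion in (1) is Newton's recursion for the complete symmetric polynomials. Thus, as formal power series,
$$\sum_th_tz^t=\prod_{i\in\mathcal N_j}(1-z\mu_i)^{-1}.$$
By independence, $\mathbb EU_i(\phi)$ is the coefficient of $z^r$ in
$$\frac{\prod_{i'\in\mathcal N_j\setminus\{i\}}(1-z\mu_{i'})}{\prod_{i'\in\mathcal N_j}(1-z\mu_{i'})}=\frac1{1-z\mu_i},$$
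which is $\mu_i^r$. So $\mathbb EU_i=a_{y_i}$. The vector $y_i^\circ=A_j^+U_i$ therefore has mean $\mathbf 1_{y_i}$ and depends only on the other samples of the group.

Induction in (1) gives $|h_t|\le g^t$, and the same bound holds for the clipped plug-in version $\hat h_t$. Hence $\|U_i\|,\|\hat U_i\|\le3g^r$. It follows that $\|y_i^\circ\|_1$ and $\|\hat y_i\|_1$ are at most $6g^{r+1}/\kappa$. The bound on $\hat y_i$ uses only the singular value test in Algorithm 2, so it holds for any dictionary.

**The error in $U_i$.** Let $\Delta=\max_{s\le r}|\hat p_s(j)-p_s(j)|$. Clipping does not increase these errors, so
$$t\,|\hat h_t-h_t|\le\sum_{s=1}^t\big(\Delta g^{t-s}+g\,|\hat h_{t-s}-h_{t-s}|\big).$$
Induction gives $|\hat h_t-h_t|\le tg^{t-1}\Delta$, and so $|\hat U_i(\phi)-U_i(\phi)|\le3rg^r\Delta$. Apply Lemma 7 and average over the dictionary to get
$$\mathbb E\sum_i\|\hat U_i-U_i\|^2\lesssim n\varepsilon. \tag{5}$$

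**Matching.** Decrease $\eta_0$, keeping $1/\eta_0\lesssim1$, so that the error in Lemma 9 is at most $\kappa/(8g)$. Call a group *good* if $\eta_j\le\eta_0$ and the conclusion of that lemma holds, and *bad* otherwise. By Lemma 8 and Markov's inequality, the expected number of bad groups is at most
$$\eta_0^{-2}\,\mathbb E\sum_j\eta_j^2+m/n\lesssim n\varepsilon .$$

Suppose that $j$ and all its witnesses are good. In these groups, points belonging to the same label are within $\kappa/4$ of each other, and points belonging to different labels are at least $3\kappa/4$ apart. The profile of the point belonging to $k$ is therefore exactly $(Y_{j'k})_{j'}$. These profiles are distinct by the choice of witnesses, so the matching is correct.

A given group $j'$ is selected for the pair $k,k'$ with probability at most
$$\frac{Y_{j'k}+Y_{j'k'}}{\beta(n_k+n_{k'})}\le\frac1\beta\Big(\frac{Y_{j'k}}{n_k}+\frac{Y_{j'k'}}{n_{k'}}\Big).$$
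Over all groups, label $k$ belongs to at most $gn_k$ pairs. The expected number of times that $j'$ serves as a witness is thus at most $(g/\beta)\sum_kY_{j'k}\le g^2/\beta$.

The witnesses are drawn independently of which groups are good. Hence the expected number of groups that are bad or have a bad witness is $\lesssim n\varepsilon/\beta$. Each such group contributes $\lesssim1$ to $\sum_i\|\hat y_i-y_i^\circ\|_1^2$.

**The remaining groups.** Here $\|\hat A_j-A_j\|\lesssim\eta_j$ and $\|\hat A_j-A_j\|\le\kappa/2$, so the singular value test passes. We use the perturbation bound [Ste77]
$$\|\hat A^+-A^+\|\le2\max(\|A^+\|,\|\hat A^+\|)^2\,\|\hat A-A\|.$$
It gives $\|\hat y_i-y_i^\circ\|_1\lesssim\eta_j+\|\hat U_i-U_i\|$. Square, sum over $i$, and apply Lemma 8 and (5). ∎

### A.2 Proofs of Theorems 3 and 6

**Lemma 11.** *Suppose a random feature $\phi$ with $|\phi|\le1$ satisfies*
$$\mathbb E_\phi\Big|\sum_kv_k(\mathbb E_k\phi)^r\Big|\ge2\kappa\|v\| \tag{6}$$
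*for every $v\in\mathbb R^l$ with at most $g$ nonzero entries. Then $D=\lceil Cg^2\kappa^{-4}\ln n\rceil$ independent copies form a $\kappa$-resolving dictionary with probability at least $1-1/n$.*

*Proof.* Each real inner product $\langle a_k,a_{k'}\rangle$ is an average of $D$ independent variables in $[-1,1]$. By Hoeffding's inequality and $l\le n$, all of them are within $\kappa^2/g$ of their means with probability at least $1-1/n$. On this event, (6) and Jensen's inequality give
$$\Big\|\sum_kv_ka_k\Big\|^2\ge4\kappa^2\|v\|^2-\frac{\kappa^2}g\|v\|_1^2\ge\kappa^2\|v\|^2$$
for all such $v$. This covers the label set of every group and, since $g\ge2$, every pair of labels. ∎

The next lemma is the reason that the exponent in Theorem 3 is free of $g$. A union bound over the labels of a group would require $r$ of order $(\sigma^2/\delta^2)\log g$. We use test functions with nearly disjoint supports, for which a constant success probability is enough.

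**Lemma 12.** *Let $r=\max(1,\lceil1024\sigma^2/\delta^2\rceil)$ and $\tau=\lceil8\ln(16g)\rceil$. Draw $t$ uniformly from $[\tau]$, then draw $\omega\sim N(0,16t\delta^{-2}I)$. The feature $\phi(x)=\exp(\mathrm i\langle\omega,x\rangle/r)$ satisfies (6) with $\kappa=(4g\tau3^\tau)^{-1}\ge(2g)^{-C}$.*

*Proof.* Let $\bar x_k$ be the average of $r$ independent draws from $P_k$. Then $(\mathbb E_k\phi)^r=\mathbb E\exp(\mathrm i\langle\omega,\bar x_k\rangle)$. By Chebyshev's inequality, $\|\bar x_k-e_k\|\le\delta/8$ with probability at least $15/16$.

Consider the polynomial
$$J(z)=\Pr\big(\mathrm{Bin}(\tau,z)>\tau/2\big)=\sum_{t=1}^\tau b_tz^t .$$
Expanding the binomial probabilities gives $\sum_t|b_t|\le3^\tau$. By Hoeffding's inequality, $J\le1/(16g)$ on $[0,1/4]$ and $J\ge15/16$ on $[3/4,1]$. Define
$$f_k(u)=J\big(e^{-8\|u-e_k\|^2/\delta^2}\big)=\sum_{t=1}^\tau b_t\,\mathbb E\big[e^{\mathrm i\langle\omega,u-e_k\rangle}\,\big|\,t\big]. \tag{7}$$
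This function takes values in $[0,1]$. It is at least $15/16$ within distance $\delta/8$ of $e_k$, and at most $1/(16g)$ at distance $\delta/2$ or more.

Let $\mathcal S$ be the support of $v$, and put $F_{kk'}=\mathbb Ef_{k'}(\bar x_k)$ for $k,k'\in\mathcal S$. Any point is at distance less than $\delta/2$ from at most one embedding, so $\sum_{k'\in\mathcal S}f_{k'}\le17/16$ everywhere. Also $F_{kk}\ge(15/16)^2\ge7/8$. The off-diagonal entries of each row thus sum to at most $3/16$, which gives
$$\|v^\top F\|_1\ge\Big(\frac78-\frac3{16}\Big)\|v\|_1\ge\frac12\|v\| .$$

On the other hand, by (7), each of the at most $g$ entries of $v^\top F$ has modulus at most $\tau3^\tau\,\mathbb E_\phi|\sum_kv_k(\mathbb E_k\phi)^r|$. Combining the two bounds proves (6). ∎

**Proof of Theorem 3.** Draw the dictionary from Lemmas 11 and 12, so that $D=\mathrm{poly}(g)\log n$. If it is resolving, apply Proposition 10. Otherwise, set $y_i^\circ=\mathbf 1_{y_i}$. The second case has probability at most $1/n\le\varepsilon$, and Proposition 10 still bounds $\|\hat y_i\|_1$. Its contribution is absorbed by enlarging $C$. The running time follows from (2). ∎

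**Proof of Theorem 6.** For (a), take $r=1$ and the $d$ coordinate functions. Then $a_k=e_k/\sqrt d$, so the dictionary is $(\lambda/\sqrt d)$-resolving. Apply Proposition 10.

For (b), take $r=1$, $\theta=\ln(2g)/\gamma$ and $\phi(x)=e^{\mathrm i\langle\omega,x\rangle}$ with $\omega\sim N(0,\theta I)$. Repeat the argument of Lemma 12 with
$$f_k(x)=e^{\theta\|w_k\|^2/2}\,\mathbb E_\omega e^{\mathrm i\langle\omega,x-w_k\rangle}=e^{\theta\langle w_k,x\rangle-\theta\|x\|^2/2}.$$
The margin gives $0\le F_{kk'}\le F_{kk}/(2g)$ for $k'\ne k$, and $F_{kk}\ge e^{-3\theta/2}$. Therefore
$$\tfrac12e^{-3\theta/2}\|v\|\le\|v^\top F\|_1\le g\,e^{\theta/2}\,\mathbb E_\phi\Big|\sum_kv_k\mathbb E_k\phi\Big|.$$
So (6) holds with $\kappa=e^{-2\theta}/(4g)\ge(2g)^{-4/\gamma}$. Conclude as for Theorem 3. Corollary 4 carries over in both cases, since its proof uses only Definition 2. ∎

### A.3 Proof of Corollary 4

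Define $e_k^\circ$ and $\mathcal R^\circ$ by using $y_i^\circ$ in place of $\hat y_i$. Given the dictionary, both are sums of independent contributions from the groups. Both are unbiased, because $y_i^\circ$ is independent of $x_i$ and has mean $\mathbf 1_{y_i}$.

(a) At most $n_k$ groups contribute to $e_k^\circ$, each with a term of norm at most $gK/n_k$. Hence $n_k\mathbb E\|e_k^\circ-e_k\|^2\le g^2K^2$. These groups contain at most $gn_k$ samples, so the Cauchy–Schwarz inequality gives
$$n_k\|\hat e_k-e_k^\circ\|^2\le g\sum_i(\hat y_{ik}-y_{ik}^\circ)^2 .$$
Summing over $k$ bounds the weighted error by $2g^2K^2l/n+2gK\varepsilon/\beta$. Finally, $l/n\le\varepsilon$ and $\beta\le1$.

(b) Each group contributes at most $gK/n$ in absolute value to $\mathcal R^\circ(f)$. Symmetrization over the groups and Massart's finite class lemma give
$$\mathbb E\sup_f|\mathcal R^\circ(f)-\mathcal R(f)|\le\frac{2gK\sqrt{2m\ln(2\Gamma)}}{n},$$
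and $m\le n$. Also, $\sup_f|\hat{\mathcal R}(f)-\mathcal R^\circ(f)|\le n^{-1}\sum_i\|\hat y_i-y_i^\circ\|_1$, whose expectation is at most $\sqrt{K\varepsilon/\beta}$. ∎

### A.4 Proof of Theorem 5

Apart from the model parameters, the notation of this proof is local. Choose a prime $p\in[1/(18\delta^2),\,1/(9\delta^2)]$, and set
$$s=\lfloor(p-1)/4\rfloor,\qquad h=p^s,\qquad B=\lfloor g/h\rfloor,\qquad m=\lfloor g^{s/4-2}\rfloor .$$
The hypotheses on $\delta$ and $g$ ensure that $s\ge24$ and $12ph^2\le\sqrt g$.

**Labels and distributions.** Let $V$ be the space of polynomials of degree less than $s$ over $\mathbb F_p$. Identify $(f_1,f_2)\in V^2$ with the polynomial $f(a)=f_1(a)+a^sf_2(a)$. The labels are the pairs $(b,f)\in[B]\times V^2$, and $b$ is the block of the label.

The features are standard basis vectors, indexed by *private symbols* in $[B]$ and *shared symbols* in $\mathbb F_p^*\times\mathbb F_p$. Let $\mathcal U$ be the uniform distribution on shared symbols. An instance is given by a permutation $\pi$ of $[B]$. A sample with label $(b,f)$ uses one of three modes, each with probability $1/3$:

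1. It emits the private symbol $\pi(b)$.
2. It emits a draw from $\mathcal U$.
3. It emits $(a,f(a))$, with $a$ uniform in $\mathbb F_p^*$.

Embeddings in different blocks have squared distance at least $2/9$. Two distinct polynomials agree at fewer than $2s\le(p-1)/2$ points. Embeddings in the same block therefore have squared distance at least
$$2\cdot\frac{p-1}2\cdot\frac1{9(p-1)^2}\ge\delta^2 .$$

We take $\pi$, and the order of samples within each group, uniformly at random. It suffices to bound the average risk from below. The data then amount to one multiset of symbols per group.

**Groups.** A *line* is a set $V\times\{f_2\}$ or $\{f_1\}\times V$. There are $2h$ lines, each of size $h$. Each of the $m$ groups picks an independent uniform line for every block, and contains one sample of each corresponding label. Its size is $Bh\in[g/2,g]$.

A given label lies in a given group with probability $1/h$. Two distinct labels both do so with probability at most $1/(2h)$. By Hoeffding's inequality and a union bound, some choice of lines has $n_k\ge0.9m/h$ and $|\mathcal M_k\cap\mathcal M_{k'}|\le0.6m/h$ for all $k\ne k'$. Fix such a choice. Then $q\le2/3$ and $n_k\ge g^{s/4-3}\ge g^{c/\delta^2}$.

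**All lines have the same low moments.** Relative to $\mathcal U$, the third mode has density $1+\psi_f$, where $\psi_f(a,v)=p\,\mathbf 1\{f(a)=v\}-1$. This function has mean zero and squared norm $p-1$ in $L^2(\mathcal U)$.

For $f$ uniform on any line $\ell$, its values at $s$ distinct nonzero points are independent and uniform. Hence $\sum_{f\in\ell}\psi_f^{\otimes t}$ does not depend on $\ell$ when $t\le s$.

Let $\Psi_t^\ell$ be the average of $\psi_{f^{(1)}}\otimes\dots\otimes\psi_{f^{(t)}}$ over ordered tuples of distinct elements of $\ell$. This symmetric tensor is determined by its values $\langle\Psi_t^\ell,z^{\otimes t}\rangle$. Up to a fixed factor, these are the elementary symmetric polynomials of the numbers $(\langle\psi_f,z\rangle)_{f\in\ell}$. By Newton's identities, $\Psi_t^\ell$ does not depend on $\ell$ when $t\le s$. For every $t$, we also have $\|\Psi_t^\ell\|^2\le p^t$.

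**Changing one line.** Fix $\pi$, one group and one block $b$. We bound the effect of replacing its line $\ell$ by a fixed line $\ell_0$.

Condition on the number of samples of block $b$ in each mode. Condition also on the modes of all other samples in the group, and on their symbols outside the second mode. The law of these variables does not depend on $\ell$.

What remains is $N_0$ independent draws from $\mathcal U$, together with $H\le h$ third-mode symbols from a uniformly random $H$-subset of $\ell$. Since $N_0\sim\mathrm{Bin}(Bh,1/3)$, we have $N_0\ge g/12$ except with probability at most $e^{-g/48}$.

List these $N=N_0+H$ symbols in random order. Expanding the product of the densities $1+\psi_f$ shows that the list has density
$$L^\ell(x)=\sum_{I\subseteq[N],\,|I|\le H}\frac{\binom H{|I|}}{\binom N{|I|}}\,\Psi^\ell_{|I|}(x_I)$$
relative to $\mathcal U^{\otimes N}$. Terms with different $I$ are orthogonal, and those with $|I|\le s$ do not depend on $\ell$. When $N_0\ge g/12$, it follows that
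$$\|L^\ell-L^{\ell_0}\|^2\le\sum_{t=s+1}^H\frac{\binom Ht^2}{\binom Nt}\,4p^t\le4\sum_{t>s}\Big(\frac{ph^2}N\Big)^t\le8g^{-(s+1)/2}.$$
The replacement therefore changes the law of the data, in total variation, by at most
$$\sqrt2\,g^{-(s+1)/4}+e^{-g/48}\le g^{-s/4}.$$

**Conclusion.** Replace all $mB$ lines by $\ell_0$, one at a time. The total change is at most $mBg^{-s/4}\le1/g$. After the replacements, all blocks use the same line, so the law of the multisets does not depend on $\pi$. The joint law of $\pi$ and the data is thus within $1/g$ of a law under which they are independent.

We may assume that $\hat e_k$ lies in the unit ball, so the squared loss is at most $4$. The private coordinates of $e_{(b,f)}$ equal one third of the basis vector $\pi(b)$, and have total variance $(1-1/B)/9$. For every label $k$, we conclude that
$$\mathbb E\|\hat e_k-e_k\|^2\ge\frac{1-1/B}9-\frac4g\ge\frac1{10}.$$

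Finally, consider predicting the block of a new sample whose label is drawn with probabilities $n_k/n$. Its block is uniform. Given the block, a shared symbol has law $\mathcal U$, because $\sum_{f\in\ell}\psi_f=0$ on every line. A predictor that is independent of $\pi$ therefore has average accuracy $1/B$. Any learner thus has average accuracy at most $1/B+1/g$. The predictor that applies $\pi^{-1}$ to private symbols has accuracy at least $1/3$, and the difference is at least $1/4$. ∎
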